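# The Memory of State-Conditional GFlowNets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state-conditional GFlowNet starts at a given partial object, the anchor, and samples a completion in proportion to its reward. As defined by Bengio et al. (2023), it has a separate flow for every anchor. We ask how much memory this task requires beyond the current state. For sets and labelled graphs of size at most $m$, exactly $m$ Markovian policies are needed to serve all anchors, and the optimal memory is $\Theta(\log m)$ bits. For graphs up to isomorphism it is $\Theta(m)$ bits, so storing the whole anchor is optimal up to a constant factor. This lower bound allows arbitrary policies and survives approximation. For every positive reward, a sampler with $o(m)$ bits misweights some pair of completions by a factor $2^{\Omega(m)}$. For one reward on connected graphs of bounded degree, its total variation error is $1-2^{-\Omega(m)}$.

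## 1 Introduction

Bengio et al. (2023) introduced state-conditional flow networks in order to sample and marginalize over the supersets of a set or the supergraphs of a graph. We study how far this family of flows can be compressed.

### 1.1 What must a state-conditional GFlowNet remember?

The simplest way to condition a GFlowNet on a partial object is to start its policy there. This already fails on the subsets of $\{1,2\}$ with constant reward. A policy that is correct from $\{1\}$ and from $\{2\}$ stops at each of them with probability $1/2$. Started from $\emptyset$, it therefore outputs $\{1,2\}$ as often as the two singletons together.

State-conditional flows repair this double counting by showing the anchor to the policy at every step. Between forgetting the anchor and storing all of it, a sampler could carry a short summary and update it along the way. Our question is how short that summary can be.

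### 1.2 Contributions of this paper

The answer does not depend on the positive reward, but it depends sharply on whether isomorphic objects are identified.

| Objects with at most $m$ elements or edges | Bits of memory |
|---|---|
| Sets, labelled graphs, any family closed under subsets | $\Theta(\log m)$ (Prop. 6) |
| Connected labelled graphs | $O(\log m)$ (Prop. 7) |
| Unlabelled graphs, connected or not | $\Theta(m)$ (Prop. 13, Cor. 14) |

In the first row we also determine the exact number of Markovian policies required, which is $m$.

The last row is the main result. A sampler with $K$ memory values has total variation error at least $1-K2^{-cm}$ for a suitable reward, where $c>0$ is an absolute constant. The proof must handle a sampler that sees the entire current graph and chooses the order of its additions, and so can use the graph itself as storage. We construct graphs in which adding one edge erases, through isomorphism, far more information than the choice of order can record.

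### 1.3 State-conditional flows in other works

Bengio et al. (2023) prove that state-conditional flows exist, and show by example that the unconditional flow cannot replace them; see also Deleu (2025). Kim et al. (2026) train scaffold-conditioned GFlowNets for molecules. Recurrent memory is added to GFlowNets by da Silva et al. (2026), who prove that it enlarges certain linear and message-passing policy classes. We know of no earlier lower bound on the memory of a GFlowNet that grows with the size of the objects and allows unrestricted policies.

## 2 Samplers with Memory

Let $G$ be a finite DAG with reachability order $\le$. Every state may terminate, and the sink $s_f$ is left implicit. Given a reward $R\ge0$ and an anchor $s$ with $Z(s):=\sum_{x\ge s}R(x)>0$, the target distribution is
$$P_T(x\mid s)=\mathbf 1_{x\ge s}\,R(x)/Z(s).$$

**Definition 1.** A **sampler with $K$ memory values** consists of:

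- for each anchor $s$, a distribution for the initial value $\mu\in[K]$;
- for each pair $(t,\mu)$, a distribution over stopping and the pairs $(t',\mu')$ with $t'\in Child(t)$.

We write $\hat P_T(\cdot\mid s)$ for the law of the state at which it stops when started at $s$. It is **exact** if $\hat P_T=P_T$. It is **static** if $\mu$ is a function of $s$ and never changes.

A static sampler is a list of $K$ Markovian forward policies, one of which is assigned to each anchor. No computational restriction is imposed. Fresh randomness is free, but everything carried between steps other than the current state counts as memory.

**Lemma 2.** *For any sampler and any function $h\ge0$ on states, there is a sampler with the same $K$ whose output law is proportional to $\hat P_T(x\mid s)h(x)$, for every $s$ at which this is not identically zero. It is static if the original is.*

*Proof.* We use Doob's transform. Let $\bar h(t,\mu)$ be the expected value of $h$ at the output, starting from $(t,\mu)$. Multiply transition probabilities by $\bar h(t',\mu')/\bar h(t,\mu)$ and stopping probabilities by $h(t)/\bar h(t,\mu)$. Reweight the initial distribution in proportion to $\bar h(s,\mu)$. Wherever a denominator vanishes, keep the old probabilities. The factors telescope along each trajectory. ∎

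Taking $h=R'/R$ shows that the following numbers are the same for all positive rewards.

**Definition 3.** For $R>0$, let $\mathrm{mem}(G)$ be the least $K$ for which an exact sampler exists, and $\mathrm{pol}(G)$ the least $K$ for which an exact static sampler exists.

**Example 4.** The states of $\mathcal L_m$ are the graphs on the vertex set $[2m]$ with at most $m$ edges, and a transition adds one edge. The DAG $\mathcal U_m$ is obtained by identifying isomorphic graphs, so that $s\le x$ means that $x$ contains a copy of $s$. We ignore isolated vertices. A sampler on $\mathcal U_m$ sees an isomorphism class, so any vertex numbering or edge marking that it maintains is part of its memory.

## 3 Sets and Labelled Graphs

### 3.1 When can anchors share a policy?

The condition is that a single system of edge weights acts as a backward policy for all of these anchors.

**Proposition 5.** *Let $R>0$ and let $A$ be a set of states. One Markovian policy is exact from every anchor in $A$ if and only if there are edge weights $w\ge0$ such that*
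$$\sum_{u\in Par(x),\ u\ge s}w(u,x)=1\qquad\text{for all }s\in A,\ x>s.\tag{1}$$
*In that case the recursion $F(t)=R(t)+\sum_{t'\in Child(t)}w(t,t')F(t')$ gives $F(s)=Z(s)$ for all $s\in A$.*

*Proof.* Suppose $P_F$ is such a policy. At states reachable from $A$ its stopping probability is positive. There we put $\phi(x)=R(x)/P_F(s_f\mid x)$, as in Deleu et al. (2022). Started at $s\in A$, the policy visits $x\ge s$ with probability $\phi(x)/Z(s)$. Conditioning on the previous state gives, for $x>s$,
$$\phi(x)=\sum_{u\in Par(x),\,u\ge s}\phi(u)P_F(x\mid u).$$
Take $w(u,x)=\phi(u)P_F(x\mid u)/\phi(x)$ when $u$ is reachable from $A$, and $w(u,x)=0$ otherwise.

Conversely, let $W(t,x)$ be the sum over paths from $t$ to $x$ of the product of their weights. Then $F(t)=\sum_xW(t,x)R(x)$. By (1) and induction on $x$, we have $W(s,x)=1$ whenever $s\in A$ and $x\ge s$. Hence $F(s)=Z(s)$. The policy $P_F(t'\mid t)=w(t,t')F(t')/F(t)$, started at $s$, stops at $x$ with probability $W(s,x)R(x)/F(s)=P_T(x\mid s)$. ∎

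A single anchor always satisfies (1), with equal weights on the parents $u\ge s$. Thus $\mathrm{mem}(G)\le\mathrm{pol}(G)<\infty$.

### 3.2 Set GFlowNets

We use the theorem of Alon and Füredi (1993): if $K$ affine hyperplanes of $\mathbb R^m$ avoid the origin and cover all other points of $\{0,1\}^m$, then $K\ge m$.

**Proposition 6.** *Let the states of $G$ be a family of sets closed under taking subsets, with largest size $m\ge1$, and let transitions add one element. Then*
$$\mathrm{pol}(G)=m,\qquad \tfrac12\sqrt m\le\mathrm{mem}(G)\le m.$$

*Proof.* For $0\le j<m$, the anchors of size $j$ satisfy (1) with $w(u,x)=1/(|x|-j)$ for $|x|>j$. Anchors of size $m$ have no children, so any policy serves them. This proves both upper bounds.

Fix a state $x$ of size $m$. By (1), the weights of the policy serving $s\subsetneq x$ satisfy
$$\sum_{i\in x\setminus s}w(x\setminus\{i\},x)=1.$$
For each policy, the indicator vectors of these sets $x\setminus s$ thus lie on a hyperplane avoiding the origin. Together they make up $\{0,1\}^m\setminus\{0\}$, so $\mathrm{pol}(G)\ge m$.

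Finally, let $\ell=\lfloor m/2\rfloor$. Consider the matrix with entries $P_T(x\setminus y\mid s)$, indexed by the subsets $s,y$ of $x$ of size at most $\ell$. A path from $s$ to $x\setminus y$ visits exactly one $\ell$-subset of $x$. Conditioning on that subset and on the memory value shows that an exact sampler forces the rank to be at most $K\binom m\ell\le K2^m/\sqrt m$.

Up to positive row and column factors, the entries are
$$\mathbf 1_{s\cap y=\emptyset}=\sum_{r\subseteq x,\ |r|\le\ell}\mathbf 1_{r\subseteq s}\,(-1)^{|r|}\,\mathbf 1_{r\subseteq y}.$$
This is a product of three invertible triangular matrices of order at least $2^{m-1}$. Hence $K\ge\sqrt m/2$. ∎

In particular, $m$ state-flow functions give the sums $Z(s)$, and hence the free energies, of all the states of $\mathcal L_m$.

### 3.3 Connected labelled graphs

A connectivity constraint adds little memory. The proof uses the method of unique increasing chains (Stanley, 2011, Sec. 3.14; Kaski et al., 2016).

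**Proposition 7.** *If $G$ is the restriction of $\mathcal L_m$ to the empty graph and the connected graphs, then $\mathrm{mem}(G)\le(m+1)^2+1$.*

*Proof.* Give the empty anchor its own policy. For any other anchor $s$, fix a root vertex of $s$. An edge $e$ that can be added to $t$ has **key** $(\delta,e)$, where $\delta$ is the distance in $t$ from the root to the nearer end of $e$. Order keys lexicographically.

For $x\ge s$, exactly one path from $s$ to $x$ has increasing keys, namely the one that always adds the available edge of $x$ with least key. That path is increasing, because adding an edge with key $(\delta,e)$ only creates or changes keys to values with first component at least $\delta+1$. No other path is increasing, because keys never grow, so a skipped least edge is later added out of order.

Let the memory $\mu$ hold the root and the last added edge, if any, as indices within $t$. These determine the last key. Allow only additions with a larger key. Define $F(t,\mu)=R(t)+\sum F(t',\mu')$, summing over allowed transitions, and move with probability $F(t',\mu')/F(t,\mu)$. The unique allowed path to $x$ then has probability proportional to $R(x)$. ∎

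## 4 Unlabelled Graphs

We first prove a lower bound for an auxiliary DAG $\mathcal P$. We then place $\mathcal P$ inside $\mathcal U_m$ so that no path can leave it and return.

### 4.1 A switching DAG

There is $\epsilon>0$ such that, for every large even $d$, some cubic graph on $d$ vertices has at least $\epsilon d$ edges across every bisection (Bollobás, 1988). Replace each edge by $\lceil140/\epsilon\rceil$ parallel edges. We call the vertices of this multigraph **sites** and its edges **links**. It is regular of constant degree $\Delta$, and the set $\partial J$ of links leaving $J$ satisfies
$$|\partial J|\ge140\,d\qquad\text{for every set $J$ of $d/2$ sites.}\tag{2}$$
A **port** is a pair $(u,e)$ with $u$ an end of the link $e$.

Let $k$ be a large absolute constant, chosen in Sec. 4.2. A **word** is an element of $\mathbb Z_k^k$, with positions indexed by $\mathbb Z_k$. A **shift** is an element of $Y=\mathbb Z_k^2$.

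**Definition 8.** A **configuration** $(J,w,y)$ consists of a set $J$ of switched sites, and a word $w_{ue}$ and a shift $y_{ue}$ at every port. The data of site $u$ are $z_u=(w_{ue},y_{ue})_{e\ni u}$. Write $z_u\rightsquigarrow z'_u$ if, for every $e\ni u$, there is a position $i$ with
$$y'_{ue}-y_{ue}=\big(i,\ w'_{ue}(i)-w_{ue}(i)\big).\tag{3}$$
A **move** adds a site $u\notin J$ to $J$ and replaces $z_u$ by any $z'_u$ with $z_u\rightsquigarrow z'_u$.

Two configurations are **equivalent** if one is obtained from the other by adding, for each link, a common element of $Y$ to the shifts at its two ports. Moves respect this equivalence. We let $\mathcal P$ be the DAG of equivalence classes and moves.

A state of $\mathcal P$ is thus described by $J$, the words, and the difference $y_{ue}-y_{ve}$ on each link $e=uv$.

For assignments $a,b$ of words to ports, let $s_a$ be the class of $(\emptyset,a,0)$ and $x_b$ the class of $([d],b,0)$. The anchors will be the states $s_a$. The reward $R^*$ is $1$ on the states $x_b$ and $0$ elsewhere.

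Put $g=b-a$. For a link $e=uv$, let $f_e(a,b)$ be the number of positions at which $g_{ue}$ and $g_{ve}$ agree. On a path from $s_a$ to $x_b$ each site moves once, and the two shifts on each link must end up equal. By (3), such a path amounts to an ordering of the sites together with a choice, on every link, of one agreeing position $i_e$. Two facts follow.

- **(P1)** $s_a\le x_b$ if and only if $f_e(a,b)\ge1$ for all $e$.
- **(P2)** When the switched set of such a path is $J$, its state has words $b$ at the sites in $J$ and words $a$ elsewhere. The difference is zero on links outside $\partial J$. On $e=uv\in\partial J$ with $u\in J$, it is $y_{ue}-y_{ve}=(i_e,g_{ue}(i_e))$.

The state therefore records one agreeing position on each link of $\partial J$, but not whether there are others.

### 4.2 Samplers with little memory overcount

Under the target distribution, about $58\%$ of the links have a unique agreeing position. If one agreement is planted and the other letters are independent, the proportion is about $37\%$. The next lemma shows that reweighting the two sides separately does little to close this gap.

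Set $p=100/99$, $q=100$ and $\rho_k=(1-1/k)^{k-1}$. Norms are taken with respect to uniform probability measures.

**Lemma 9.** *For all sufficiently large $k$ and all $N$, the following holds. Let $\xi,\eta$ be independent and uniform in $(\mathbb Z_k^{k-1})^N$. Let $\mathcal E$ be the event that, for at least $N/2$ indices $j$, the strings $\xi_j$ and $\eta_j$ differ in every position. Then for all functions $\alpha,\beta\ge0$,*
$$\mathbb E[\alpha(\xi)\beta(\eta)\mathbf 1_{\mathcal E}]\le0.98^N\|\alpha\|_p\|\beta\|_p.$$

*Proof.* Let $\chi$ be the indicator that two strings differ in every position, and let $\psi=\frac34+\frac7{12}\chi$. The values of $\psi$ are $3/4$ and $4/3$, so $\mathbf 1_{\mathcal E}\le\prod_j\psi(\xi_j,\eta_j)$. We prove the bound with this product in place of $\mathbf 1_{\mathcal E}$.

The operator with kernel $\chi$ is the $(k-1)$-th tensor power of the $k\times k$ matrix with zero diagonal and all other entries $1/k$. Its eigenvalue on constants is $\rho_k$, and its other eigenvalues have modulus at most $1/k$. So the kernel $\chi-\rho_k$ has $L^2\to L^2$ norm at most $1/k$. Its $L^1\to L^\infty$ norm is at most $1$. By Riesz–Thorin interpolation, its $L^p\to L^q$ norm is at most $k^{-2/q}$.

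For $N=1$, the bound therefore holds with constant
$$\tfrac34+\tfrac7{12}\big(\rho_k+k^{-2/q}\big).$$
This tends to $\frac34+\frac7{12\mathrm e}<0.97$, so it is at most $0.98$ for large $k$.

For $N>1$, condition on $(\xi_1,\eta_1)$. Since $\psi\ge0$, induction bounds the expectation by
$$0.98^{N-1}\,\mathbb E\big[\psi(\xi_1,\eta_1)\,\|\alpha(\xi_1,\cdot)\|_p\,\|\beta(\eta_1,\cdot)\|_p\big].$$
The case $N=1$ finishes the proof. ∎

Let $\kappa=1-(1-1/k)^k\ge1/2$. Since $\rho_k/\kappa\to1/(\mathrm e-1)>0.58$, we can fix $k$ so that Lemma 9 holds and $\rho_k/\kappa\ge0.58$.

**Proposition 10.** *For the reward $R^*$ and a uniformly random $a$, every sampler on $\mathcal P$ with $K$ memory values satisfies*
$$\mathbb E_a\,\mathrm{TV}\big(\hat P_T(\cdot\mid s_a),P_T(\cdot\mid s_a)\big)\ge1-2K\,2^{-d}.$$

*Proof.* Let $Q$ be the number of word assignments, and put
$$\nu(a,b)=P_T(x_b\mid s_a)/Q,\qquad\pi(a,b)=\hat P_T(x_b\mid s_a)/Q.$$
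The expected distance equals $1-\sum_{a,b}\min(\pi,\nu)$, so we bound this sum.

**The target.** For fixed $a$ and uniform $b$, the $f_e$ are independent $\mathrm{Bin}(k,1/k)$ variables. By (P1), $Z(s_a)$ is positive and independent of $a$, so $\nu$ is uniform on its support. Under $\nu$, the $f_e$ are independent binomials conditioned to be positive. Hence
$$\mathbb E_\nu f_e=1/\kappa\le2,\qquad\nu(f_e=1)=\rho_k/\kappa\ge0.58.\tag{4}$$

**Cutting at the middle.** Write $\pi=\sum_J\pi_J$, according to the set $J$ of the first $d/2$ sites switched. Fix $J$ and let $N=|\partial J|$. We write every link in $\partial J$ as $e=uv$ with $u\in J$. Let $\mathcal E$ be the set of pairs $(a,b)$ with $f_e=1$ on at least half of $\partial J$. By (4) and Hoeffding's inequality,
$$\nu(\mathcal E^c)\le\exp(-2\cdot0.08^2N)\le0.99^N.\tag{5}$$

**Cells.** A cell $\mathcal C$ is a set of pairs $(a,b)$ specified as follows.

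1. Choose a position $i_e$ for each $e\in\partial J$.
2. Leave free the letters $a_{ue}(i)$ and $b_{ve}(i)$ with $e=uv\in\partial J$ and $i\ne i_e$.
3. Fix all other letters of $a$ and $b$, subject to $g_{ue}(i_e)=g_{ve}(i_e)$ on $\partial J$ and $f_e\ge1$ outside $\partial J$.

Every cell lies in the support of $\nu$. By (P2), its fixed data determine a middle state $t_{\mathcal C}$. A pair $(a,b)$ in the support lies in $\prod_{e\in\partial J}f_e$ cells, one for each state with switched set $J$ between $s_a$ and $x_b$. Thus (4) gives
$$\sum_{\mathcal C}\nu(\mathcal C)=\mathbb E_\nu\prod_{e\in\partial J}f_e\le2^N.\tag{6}$$
By the Markov property of the pair (state, memory), we have $\pi_J=\sum_{\mathcal C,\mu}\pi_{\mathcal C,\mu}$, where $\pi_{\mathcal C,\mu}$ vanishes outside $\mathcal C$ and on $\mathcal C$ equals
$$Q^{-1}\Pr[\text{visit }(t_{\mathcal C},\mu)\mid s_a]\cdot\Pr[\text{output }x_b\mid(t_{\mathcal C},\mu)].\tag{7}$$

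**One cell.** On $\mathcal C$, let $\xi_e$ and $\eta_e$ be the words $g_{ue}$ and $g_{ve}$ with position $i_e$ deleted. Then $\xi$ parametrizes the free letters of $a$, and $\eta$ parametrizes those of $b$. Moreover, $f_e=1$ exactly when $\xi_e$ and $\eta_e$ differ in every position.

By (7), $\pi_{\mathcal C,\mu}^{1/p}$ has the form $\alpha(\xi)\beta(\eta)$, with $\|\alpha\|_p\|\beta\|_p=(\pi_{\mathcal C,\mu}(\mathcal C)/|\mathcal C|)^{1/p}$. Since $\nu$ is constant on $\mathcal C$, Lemma 9 gives
$$\sum_{\mathcal C\cap\mathcal E}\min(\pi_{\mathcal C,\mu},\nu)\le\sum_{\mathcal C\cap\mathcal E}\pi_{\mathcal C,\mu}^{1/p}\,\nu^{1/q}\le0.98^N\,\pi_{\mathcal C,\mu}(\mathcal C)^{1/p}\,\nu(\mathcal C)^{1/q}.$$

**Summing.** The function $\min(\cdot,\nu)$ is subadditive, and the masses $\pi_{\mathcal C,\mu}(\mathcal C)$ sum to at most $1$. Hölder's inequality and (6) yield
$$\sum_{\mathcal E}\min(\pi_J,\nu)\le0.98^N(K2^N)^{1/100}\le0.99^NK.$$
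Add (5) and sum over the at most $2^d$ sets $J$. By (2) and $0.99^{140}<1/4$,
$$\sum_{a,b}\min(\pi,\nu)\le2^d\cdot2K\cdot0.99^{140d}\le2K\,2^{-d}.\qquad∎$$

### 4.3 Adding one element can implement a move

A move rewrites all the data of a site, and we want it to cost a single edge. We first make it cost a single element of a set considered up to symmetry. The construction adapts the valuation functions used by Hubička et al. (2022) to extend partial automorphisms of hypergraphs.

Let $\mathcal V$ be a finite abelian group, $\Theta$ a subgroup, and $n\ge2$. In this subsection, matrices are $n\times n$ over $\mathcal V$ with zero diagonal. Let $\Omega_0$ be the set of possible indexed rows, that is, pairs $(i,r)$ with $r\in\mathcal V^n$ and $r_i=0$.

- The $n$ indexed rows of a matrix form a **full** subset of $\Omega_0$. Its **value** is the multiset of column sums.
- Removing row $i$ leaves a **deficient** subset. Its **value** is the sum of column $i$. This does not depend on the removed row, because the diagonal is zero.

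The $(n-1)$-subsets of a full set are thus deficient, and their values are the members of its value. Every multiset of size $n$ is the value of a full set, since each column has an off-diagonal entry.

Consider the maps $X\mapsto\sigma X\sigma^{-1}+C$, where $\sigma$ permutes the indices and all column sums of $C$ equal one element $\theta\in\Theta$. They act row by row, and so form a group $\Lambda$ of permutations of $\Omega_0$. The assignment $\lambda\mapsto\theta(\lambda)$ is a surjective homomorphism $\Lambda\to\Theta$.

**Lemma 11.** *Let $S,S'$ be both full or both deficient, and let $\theta\in\Theta$. Some $\lambda\in\Lambda$ with $\theta(\lambda)=\theta$ maps $S$ to $S'$ if and only if the value of $S'$ is the value of $S$ translated by $\theta$.*

*Proof.* Every $\lambda$ translates values by $\theta(\lambda)$, which proves necessity. For sufficiency, surjectivity lets us assume $\theta=0$.

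If the sets are full, permute the indices of $S$ so that corresponding column sums agree. Take $C$ to be the difference of the two matrices.

If they are deficient, permute so that both miss the same row $i$. On the other rows let $C$ be their difference. Column $i$ of $C$ then sums to zero. Choose the off-diagonal entries of row $i$ to make the other columns sum to zero. ∎

We apply this at every site $u$, using a copy $\Omega_u$ of $\Omega_0$, with
$$\mathcal V=(\mathbb Z_k^k\times Y)^\Delta\times\mathbb Z_2,\qquad\Theta=Y^\Delta,\qquad n=k^{(k+1)\Delta}+1.$$
Here $\Theta$ is the subgroup of shifts, and we write $\theta_e$ for its component at link $e$. For site data $z'$, put
$$M(z')=\{(z,0):z\rightsquigarrow z'\}\cup\{(z',1)\}.$$
This set has exactly $n$ elements, since by (3) a predecessor $z$ is specified by a word and a position at each port. The last element makes $M$ injective. Also $M(z'+\theta)=M(z')+\theta$ for $\theta\in\Theta$.

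Let $\Omega=\bigsqcup_u\Omega_u$. A set $S\subseteq\Omega$ **encodes** the configuration with switched set $J$ and data $(z_u)$ if $S\cap\Omega_u$ is deficient with value $(z_u,0)$ for $u\notin J$, and full with value $M(z_u)$ for $u\in J$. Define
$$\Gamma=\{(\lambda_u)\in\Lambda^d:\ \theta_e(\lambda_u)=\theta_e(\lambda_v)\text{ for every link }e=uv\}.$$
By Lemma 11, the $\Gamma$-orbits of encoding sets correspond bijectively to the states of $\mathcal P$.

### 4.4 From sets to graphs

We realize $\Gamma$ by graph automorphisms, gluing local groups along links in the manner of Cai et al. (1992). We must also exclude unintended subgraph embeddings.

**Lemma 12.** *There is a connected graph $B$ of bounded degree with $O(d)$ edges, and pairwise disjoint non-edges $(\varepsilon_\omega)_{\omega\in\Omega}$, with the following property. Write $B_S=B+\{\varepsilon_\omega:\omega\in S\}$. For all $S,S'\subseteq\Omega$, the subgraphs of $B_{S'}$ isomorphic to $B_S$ are exactly the graphs $B_{\gamma S}$ with $\gamma\in\Gamma$ and $\gamma S\subseteq S'$.*

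*Proof.* **A coloured graph.** Start with the vertices $\Omega$ and a copy $Y_e$ of $Y$ for each link. Each $\Omega_u$ and each $Y_e$ is a colour class. The group $\Lambda$ acts on $X_u=\Omega_u\cup\bigcup_{e\ni u}Y_e$, translating $Y_e$ by $\theta_e(\lambda)$.

For each site $u$ and each $\lambda\in\Lambda$, add a vertex $(u,\lambda)$. For each $\zeta\in X_u$, add a vertex $(u,\lambda,\zeta)$ adjacent to $(u,\lambda)$ and to $\lambda\zeta$. Give new colours to the classes $(u,\cdot)$ and $(u,\cdot,\zeta)$. This graph $B^\circ$ has $O(d)$ vertices, bounded degree and bounded colour classes.

A colour-preserving automorphism sends $(u,1)$ to some $(u,\lambda_u)$. It then sends $(u,1,\zeta)$ to $(u,\lambda_u,\zeta)$, and so $\zeta$ to $\lambda_u\zeta$. Comparing the two actions on each $Y_e$ shows that $(\lambda_u)\in\Gamma$. Conversely, every element of $\Gamma$ gives such an automorphism by left multiplication.

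**Removing the colours.** Add a path with one vertex for each colour, and join that vertex to its colour class. Subdivide every edge once. Then attach four leaves to the first path vertex, three to each other path vertex, two to each $\omega\in\Omega$, and one to each remaining vertex of $B^\circ$. Subdivision vertices receive none. Let $B$ be the result, and let $\varepsilon_\omega$ join the two leaves at $\omega$.

The graph $B$ is connected and bipartite, and its only leaves are those just attached. An automorphism preserves the number of leaves at a vertex. It therefore fixes the path pointwise and restricts to a colour-preserving automorphism of $B^\circ$. Every such automorphism of $B^\circ$ extends to $B$. Hence $\mathrm{Aut}(B)$ permutes the pairs $\varepsilon_\omega$ exactly as $\Gamma$ permutes $\Omega$.

**Embeddings.** Let $\varphi$ embed $B_S$ in $B_{S'}$. It is a bijection on vertices, so $\varphi(B)$ is obtained from $B_{S'}$ by deleting $|S'|$ edges. The graph $B_{S'}$ has $|S'|$ disjoint triangles and $\varphi(B)$ has none. Thus one edge is deleted from each triangle, and no other edge is deleted.

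Deleting $\varepsilon_\omega$ creates two leaves, whereas deleting another edge of its triangle creates one. Since $\varphi(B)$ has as many leaves as $B$, we get $\varphi(B)=B$. So $\varphi\in\mathrm{Aut}(B)$ and $\varphi(B_S)=B_{\gamma S}$ for some $\gamma\in\Gamma$. Conversely, $B_{\gamma S}\cong B_S$ for every $\gamma\in\Gamma$. ∎

### 4.5 Linear memory is necessary and sufficient

**Proposition 13.** *We have $\mathrm{mem}(\mathcal U_m)\le2^m$. Conversely, there are absolute constants $c>0$ and $D$ such that the following holds for all large $m$. There are a reward $R^*:\mathcal U_m\to\{0,1\}$ and a distribution over anchors $s$ with $Z(s)>0$ for which every sampler with $K$ memory values has*
$$\mathbb E_s\,\mathrm{TV}\big(\hat P_T(\cdot\mid s),P_T(\cdot\mid s)\big)\ge1-K\,2^{-cm}.$$
*The anchors, the rewarded graphs and all graphs between them are connected and have maximum degree at most $D$.*

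*Proof.* By Prop. 5, each anchor has an exact Markovian policy. To follow it, the sampler stores at $t$ the index of its anchor among the at most $2^m$ subgraphs of $t$. This proves the upper bound.

By Lemma 12, $B_S\cong B_{S'}$ if and only if $S'\in\Gamma S$. The states of $\mathcal P$ are thereby identified with distinct unlabelled graphs. These are connected, have bounded degree, and have at most $c_1d$ edges for an absolute constant $c_1$. Take $d$ to be the largest even integer with $c_1d\le m$.

The transitions of $\mathcal U_m$ among these graphs are exactly the moves of $\mathcal P$. Indeed, by Lemma 12 a transition corresponds to encoding sets $S\subset S'$ that differ by one element, say in $\Omega_u$. This forces $(z_u,0)\in M(z'_u)$, which means $z_u\rightsquigarrow z'_u$. Conversely, given a move, take a set encoding its endpoint. Delete from its part in $\Omega_u$ the row whose column has sum $(z_u,0)$. The result encodes the starting point.

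Next, suppose an unlabelled graph lies between $B_S$ and $B_{S'}$, where $S,S'$ are encoding sets. By Lemma 12 it is isomorphic to some $B_T$ with $\gamma S\subseteq T\subseteq S'$. On each $\Omega_u$ the two outer sets differ by at most one element, so $T$ agrees there with one of them. Hence $T$ is an encoding set. A path that leaves $\mathcal P$ therefore never returns.

Extend $R^*$ by zero outside $\mathcal P$. The target distributions from the anchors $s_a$ are unchanged. Given a sampler on $\mathcal U_m$, make it stop whenever it would leave $\mathcal P$. This gives a sampler on $\mathcal P$ that outputs each $x_b$ at least as often, so its error is no larger. Prop. 10 now gives the claim with $c=1/(2c_1)$. ∎

The same proof applies when the state space is restricted to connected graphs, or to graphs of degree at most $D$. It also has a consequence for every positive reward, including the constant one.

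**Corollary 14.** *Let $m$ be large and let $R>0$ be any reward on $\mathcal U_m$. Suppose a sampler with $K$ memory values satisfies*
$$\frac{\hat P_T(x\mid s)}{R(x)}\le L\,\frac{\hat P_T(x'\mid s)}{R(x')}\qquad\text{for all $s$ and all }x,x'\ge s.$$
*Then $KL\ge2^{cm}$. In particular, $\mathrm{pol}(\mathcal U_m)\ge\mathrm{mem}(\mathcal U_m)\ge2^{cm}$.*

*Proof.* Apply Lemma 2 with $h=R^*/R$. The new output law is pointwise at least $1/L$ times the target distribution for $R^*$. Its total variation error is thus at most $1-1/L$, and Prop. 13 gives $1/L\le K2^{-cm}$. ∎

## 5 Related Work

### 5.1 Contrast with symmetry correction and limits of architectures

Kim et al. (2025) show that the bias caused by graph symmetries in unconditional GFlowNets can be removed by scaling rewards with automorphism counts. Conditioning adds a different bias, caused by inequivalent copies of the anchor in the output. By Lemma 2 and Prop. 13, no reweighting that depends only on the output can remove it from a sampler with $o(m)$ bits.

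Silva et al. (2025) and da Silva et al. (2026) study distributions that particular policy networks cannot represent. Our bounds hold even for tabular policies that distinguish all non-isomorphic graphs.

### 5.2 Contrast with communication and space lower bounds

Prop. 10 is a rectangle argument in the tradition of lower bounds for sampling disjoint sets (Ambainis et al., 2003; Göös and Watson, 2020) and for sampling in small space (Chattopadhyay et al., 2022; Byramji et al., 2026). Using an expander to handle every balanced partition is also a standard idea.

In those models, the sampler is denied free access to part of its output. A GFlowNet sees the whole current object and chooses the construction order, and Prop. 6 shows that with labels it needs little memory. Lemmas 11 and 12 show that isomorphism alone hides enough to restore a linear lower bound.

### 5.3 Contrast with zeta transforms

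The map $R\mapsto Z$ is the zeta transform of the state poset. Kaski et al. (2016) give conditions under which it can be computed by one addition per edge. Find et al. (2016) show that avoiding double counting can make a circuit of sums much larger than a circuit of disjunctions. These works count operations, whereas we count values per state of a prescribed DAG.

Cohen (1997) estimates the sizes of reachable sets using random ranks, and the same device gives an exact conditional sampler on any DAG. Draw independent standard exponential variables $E_x$, and always move toward the descendant minimizing $E_x/R(x)$. The ranks are independent of the anchor, but they must persist along the trajectory, so Definition 1 counts them as memory. Our lower bounds therefore concern total memory, including persistent randomness.

## 6 Conclusions and Open Questions

For sets and labelled graphs, a state-conditional GFlowNet needs to know only the size of its anchor, and this uses the fewest possible Markovian policies. For unlabelled graphs, marking the edges of the anchor uses the fewest possible bits up to a constant factor, even when a large error is allowed.

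The constants $c$ and $D$ are far from practical values, and the result is a worst-case one. We do not know whether linear memory is needed for unlabelled trees, or for small total variation error under the constant reward. For sets, the number of memory values of a non-static sampler remains undetermined between $\sqrt m/2$ and $m$.
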